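# The Price of Width in Multi-level Vertical Orderings

Claude

*Autonomous unpublished manuscript*

The *multi-level vertical ordering (MLVO)* problem asks for a grid drawing of a level graph that minimizes the sum of the squared horizontal edge lengths. Its wide alignment scheme uses $\omega$ columns, where $\omega$ is the size of the largest level. We ask how much this choice loses against a drawing on arbitrarily many columns, and how many additional columns recover the loss.

For proper level graphs with any number of levels, we show that the worst-case ratio between the two optima is $\Theta(\omega^{4/3})$, and that up to $\omega^{1/3}$ additional columns do not change this order. With $(1+\varepsilon)\omega$ columns the ratio is $\Theta(\varepsilon^{-4}\log^2\omega)$, provided that $\omega^{-1/4+\delta}\le\varepsilon\le1$ for a fixed $\delta>0$. With $c\,\omega$ columns, $2\le c\le\omega$, it is $\Theta((\log\omega/\log c)^2)$. Hence the loss is bounded exactly when $\omega^{1+\Omega(1)}$ columns are available. Between $\omega^{1/3}$ and $\omega^{3/4+\delta}$ additional columns, our upper and lower bounds do not match.

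The upper bounds come from a random folding of a given drawing. The lower bounds hold for graphs of maximum degree four that have crossing-free drawings with all horizontal edge lengths at most one.

*Key words:* Multi-layer graph drawings, verticality, drawing width, non-expansive hashing, discrepancy.

## 1. Introduction

In this paper we study how the optimum of the *Multi-level Vertical Ordering* (MLVO) problem depends on the width of the drawing. Chimani and Hungerländer [1, 2] proposed MLVO as an alternative to crossing minimization in Sugiyama's framework [11]. The nodes of each level are placed on distinct integer columns, and an edge costs the square of the horizontal distance between its ends. Their *wide alignment scheme* fills every level with isolated *positional dummy nodes* (PDs) until it is as large as the largest level, and then optimizes the orderings.

This scheme uses the fewest columns on which the graph can be drawn at all. The mathematical models would accept more PDs without any other change, so it is natural to ask what these would buy. There is a reason to expect little: if a proper level graph can be drawn with only vertical edges, then the wide scheme contains such a drawing. There is also a reason to expect much, as the best drawing of a graph with many levels may be far wider than any of its levels.

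We show that, for proper level graphs with at most $\omega$ nodes per level, the wide scheme loses a factor of $\Theta(\omega^{4/3})$ in the worst case. One percent more columns reduces this to $\Theta(\log^2\omega)$, and no constant multiple of $\omega$ columns gives a better order.

The exponent $4/3$ balances two costs. Stretching a drawing by a factor $K$, in order to fold it evenly into the available strip, multiplies its cost by $K^2$. After folding, pieces of $\omega/K$ nodes still lie close together. When one such piece ends and another begins elsewhere, the nodes in between must move aside, at a cost of about $\omega^2/K$ per node of the piece. The two costs agree at $K=\omega^{2/3}$. Our lower bound shows that no drawing avoids both, even though it may reorder every level with full knowledge of the graph.

Width constraints have been studied for the coordinate assignment step, where the orderings are fixed. Jünger, Mutzel and Spisla [7] minimize the sum of the unsquared horizontal lengths for a prescribed width by a minimum cost flow. They observe that width and length can conflict, and they measure the loss experimentally. Dobler et al. [3] minimize squared displacements in storyline drawings, again for fixed orderings. We know of no earlier worst-case bounds for MLVO as a function of the width.

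The closest technical precursor is the non-expansive hashing of Linial and Sasson [8], extended to higher dimensions by Indyk et al. [6]. It stores sets of size $O(R^{1-\varepsilon})$ in a table of size $R$, with constant retrieval time, so that close keys stay close. We take the idea of randomly folding the line from this work. Our bounded ratio for $\omega^{1+\Omega(1)}$ columns is the counterpart of their result. In our setting, however, the table may be completely full, every key needs a position of its own, and moving a key between levels has a price. Our lower bounds use expanders [4, 5], as well as Hadamard matrices and random set systems, which are standard in discrepancy theory; see, e.g., [10].

Throughout, $G=(V,E)$ is a *proper level graph*: $V=V_1\,\dot\cup\cdots\dot\cup\,V_p$, and each edge joins two consecutive levels. We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm. Section 2 states the results. Sections 3 and 4 prove the upper and the lower bounds, and Section 5 gives consequences for the exact approaches.

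## 2. Verticality and Width

A *drawing* of $G$ is a map $X:V\to\mathbb Z$ that is injective on each level. The *length* of an edge $uv$ is $|X(u)-X(v)|$, and edges of length $0$ are *vertical*. The *non-verticality* of the drawing is
$$\mathfrak d(X)=\sum_{uv\in E}(X(u)-X(v))^2 .$$
Let $v_W(G)$ be its minimum over the drawings with $X(V)\subseteq[W]$, and let $v_\infty(G)$ be its minimum over all drawings. If the largest level has $\omega$ nodes, then $v_\omega(G)$ is the optimum of the wide scheme.

For integers $W\ge\omega\ge2$, the *price of width* is
$$\rho(\omega,W)=\sup\left\{\frac{v_W(G)}{v_\infty(G)}\;:\;G\text{ proper},\ \max_i|V_i|\le\omega,\ v_\infty(G)>0\right\}.$$
It is at least $1$ and non-increasing in $W$. Adding isolated nodes shows that we could equally require $\max_i|V_i|=\omega$. We always write $h=W-\omega$ and $c=W/\omega$.

**Theorem 1.** *If $0\le h\le\omega^{1/3}$, then $\rho(\omega,W)=\Theta(\omega^{4/3})$.*

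Larger widths are governed by the function
$$I(c)=\ln c-1+\frac1c=\int_1^c\frac{t-1}{t^2}\,dt .$$
It is increasing, of order $(c-1)^2$ for $1\le c\le2$, and of order $\ln c$ for $c\ge2$. The integral also gives
$$I(c)\le\frac{(c-1)^2}{2},\qquad I\Big(\frac{1+c}2\Big)\ge\frac{I(c)}4. \tag{1}$$

**Theorem 2.** *For all $W>\omega$,*
$$\rho(\omega,W)=O\left(1+\Big(\frac{\ln\omega}{I(c)}\Big)^2\right).$$
*For each fixed $\delta>0$ and all $h\ge\omega^{3/4+\delta}$, this bound is tight up to a factor depending only on $\delta$.*

**Theorem 3.** *If $\omega^{1/3}\le h\le\omega$, then*
$$\Omega\Big(\min\big\{(\omega^2/h)^{4/5},\,(\omega/h)^4\big\}\Big)\le\rho(\omega,W)\le O\Big(\min\big\{\omega^{4/3},\,(\omega/h)^4\ln^2\omega\big\}\Big).$$

For $h\ge\omega^{3/4}$, the two sides of Theorem 3 differ by a factor of $O(\ln^2\omega)$.

**Non-Proper Level Graphs.** The restriction to proper graphs is necessary. For every pair $\{a,b\}\subseteq[n]$, create a level with two nodes labeled $a$ and $b$. Join all nodes with the same label by a path, in the order of their levels. Then $\omega=2$ and $v_\infty=0$, but $v_W>0$ for every $W<n$.

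## 3. Folding a Drawing

We start from an arbitrary drawing $x$ and construct a random drawing of width $W$. The main difficulty is that $x$ may have arbitrarily many vertical edges, which cost nothing in $x$. We can only afford to tilt them where the set of occupied columns changes. We therefore first make such changes rare.

**Lemma 4.** *Let $G$ have at most $\omega$ nodes per level, and let $x$ be a drawing. There are a drawing $x'$ with the same edge lengths and sets $S_1,\dots,S_p\subset\mathbb Z$ of size exactly $\omega$ such that $x'(V_i)\subseteq S_i$ and*
$$\sum_{i<p}k_i\le4\,\mathfrak d(x),\qquad\text{where }k_i:=|S_{i+1}\setminus S_i|.$$

*Proof.* The components of the spanning subgraph of vertical edges are paths, which we call *strands*. Each occupies one column on an interval of levels. A strand is *tied* if it is incident with a non-vertical edge. There are at most $2\mathfrak d(x)$ tied strands, and every other strand is a component of $G$.

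Each level meets at most $\omega$ strands. By greedy interval coloring, we can distribute the strands over $\omega$ *tracks* so that strands of the same track have no level in common. For each track, and each maximal interval of levels that meets none of its tied strands, choose a new column used for nothing else. Move the track's strands within this interval to that column. No edge length changes.

Each track now has a column on every level, and different tracks have different columns on that level. Let $S_i$ be the set of these columns on level $i$. A track changes its column only where one of its tied strands begins or ends. □

From now on we assume that $x=x'$. For an integer $m\ge1$, we split $\mathbb Z$ into the *blocks* $B_j=\{jm,\dots,jm+m-1\}$.

**Lemma 5.** *There is a random map $g:\mathbb Z\to[0,1]$ with the following properties.*

*(a) Each $g(u)$ is uniformly distributed, and $g$ is almost surely injective.*

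*(b) $|g(u)-g(u')|\le4|u-u'|/m$.*

*(c) An interval of length $z$ receives at most $6(mz+1)$ elements of any one block.*

*(d) The restriction of $g$ to $B_j$ is a function of $\xi_j$ and $\xi_{j+1}$, where the $\xi_j$ are independent random variables.*

*Proof.* Choose the $\xi_j$ independently and uniformly from $[0,1)$, and let $\varphi_j$ be the fractional part of $\xi_{j+1}-\xi_j$. For $0\le i<m$ put
$$\theta(jm+i)=\xi_j+\frac im(1+\varphi_j),\qquad g(u)=2\operatorname{dist}(\theta(u),\mathbb Z).$$
Property (d) is immediate. Modulo $1$, each step of $\theta$ lies in $[1/m,2/m)$, including the steps between blocks. This gives (b).

Since $\xi_j$ and $\varphi_j$ are independent, $\theta(u)$ is uniform modulo $1$, and so $g(u)$ is uniform. For $u\ne u'$, the sum $\theta(u)+\theta(u')$ is uniform modulo $1$, as one sees by shifting all $\xi_j$ by a common amount. Modulo $1$, the difference $\theta(u)-\theta(u')$ is a non-constant affine function of the independent uniform variables $\varphi_j$. So almost surely neither is an integer, which proves (a).

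For (c), we may assume that the interval lies in $[0,1]$. Its preimage under $2\operatorname{dist}(\cdot,\mathbb Z)$ consists of two $1$-periodic families of intervals of length $z/2$. The values of $\theta$ on a block span less than $2$ and are at least $1/m$ apart. They meet at most six of these intervals, each in at most $mz/2+1$ points. □

Let $R_i(z)=|\{w\in S_i:g(w)\le z\}|$. For $u\in S_i$, the number $R_i(g(u))$ is the rank of $u$ when $S_i$ is sorted by $g$.

### 3.1 No Additional Columns

**Lemma 6.** *If $G$ has at most $\omega$ nodes per level, then $v_\omega(G)=O(\omega^{4/3})\cdot v_\infty(G)$.*

*Proof.* Let $m=\lceil\omega^{1/3}\rceil$. Place a node of level $i$ whose old column is $u$ in the new column $R_i(g(u))\in[\omega]$.

Consider an edge between levels $i$ and $i+1$ with old columns $u$ and $u'$, and let $d=|u-u'|$. Its new length is at most $Y+|Z|$, where
$$Y=|R_i(g(u))-R_i(g(u'))|,\qquad Z=R_{i+1}(g(u'))-R_i(g(u')).$$
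Let $u'\in B_j$, and condition on $\xi_j$ and $\xi_{j+1}$. This fixes $z=g(u')$. Call all blocks other than $B_{j-1},B_j,B_{j+1}$ *far*. The conditioning does not affect $g$ on the far blocks, and far blocks whose indices have the same parity are independent.

If $d=0$, then $Y=0$. Otherwise, $Y$ is at most the number of $w\in S_i$ with $|g(w)-z|\le4d/m$. Each block contributes at most $54d$ to this number, by Lemma 5(c). The total contribution of the far blocks has mean at most $8d\omega/m$. Treating the two parities separately, we see that its variance is $O(d\cdot d\omega/m)$. Hence
$$\mathbb E\,Y^2=O(d^2\omega^2/m^2). \tag{2}$$

Since $|S_i|=|S_{i+1}|$, we can write
$$Z=\sum_{w\in S_{i+1}\setminus S_i}\big(\mathbf 1[g(w)\le z]-z\big)-\sum_{w\in S_i\setminus S_{i+1}}\big(\mathbf 1[g(w)\le z]-z\big).$$
Let $n_b\le m$ be the number of elements of $S_i\triangle S_{i+1}$ in $B_b$, so that $\sum_bn_b=2k_i$. Block $B_b$ contributes at most $n_b$ in absolute value, and its contribution has mean zero if it is far. Splitting $Z$ into the three near blocks and the two parity classes gives
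$$\mathbb E\,Z^2\le5\sum_bn_b^2\le10\,m\,k_i. \tag{3}$$

At most $\omega$ edges between two levels are vertical in $x$. By (3) and Lemma 4, all such edges together have expected new cost $O(\omega m)\,\mathfrak d(x)$. Every other edge has $d\ge1$. By (2), (3) and $k_i\le\omega$, its expected new cost is $O(\omega^2/m^2+\omega m)\,d^2$. Both $\omega^2/m^2$ and $\omega m$ are $O(\omega^{4/3})$, so the claim follows by taking $x$ optimal. □

### 3.2 Additional Columns

With spare columns we can divide the strip into cells that rarely overflow. A change then disturbs only one cell.

**Lemma 7.** *For $W>\omega$ we have $\rho(\omega,W)=O(1+(\ln\omega/I(c))^2)$.*

*Proof.* By monotonicity we may assume $W\le\omega^2$. Let $K=\lceil400\ln W/I(c)\rceil$. It suffices to show $\rho(\omega,W)=O(K^2)$.

By (1), $K\ge\omega^2/h^2$. If $K>h/2$, then $K^3\ge\omega^2/4$, and Lemma 6 gives the claim. So assume $K\le h/2$.

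Let $m=\lfloor W/K\rfloor$, and partition $[0,1]$ into $m$ intervals of equal length, the *cells*. Level $i$ is *overfull* if some cell receives more than $K$ elements of $S_i$ under $g$. On an overfull level we use the ranks $R_i(g(u))$ as new columns. On any other level, the $b$-th element of the $a$-th cell gets the column $(a-1)K+b\le W$.

We first bound the probability that a level is overfull. The load $N$ of a fixed cell has mean $\mu=\omega/m$. Each block contributes a number $N_j\in[0,12]$. For $\tau>0$, convexity gives $\mathbb E\,e^{2\tau N_j}\le\exp((e^{24\tau}-1)\,\mathbb EN_j/12)$. Applying the Cauchy–Schwarz inequality to the even and the odd blocks, we obtain
$$\mathbb E\,e^{\tau N}\le\exp\big((e^{24\tau}-1)\mu/24\big).$$
We have $K/\mu\ge(W-K)/\omega\ge(1+c)/2$. Choosing $e^{24\tau}=K/\mu$ and using (1) yields
$$\Pr[N\ge K]\le e^{-K\,I(K/\mu)/24}\le e^{-K\,I(c)/96}\le W^{-4}.$$
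So each level is overfull with probability at most $W^{-3}$.

Consider an edge of old length $d\ge1$. If neither of its levels is overfull, the cell indices of its ends differ by at most $4d+1$, and its new length is at most $6dK$. Otherwise its new length is at most $W$. Its expected new cost is therefore at most $36d^2K^2+2$.

Now consider the edges between levels $i$ and $i+1$ that are vertical in $x$. If $k_i=0$, they all stay vertical. Let $k_i\ge1$. The event that one of the two levels is overfull contributes at most $2W^{-3}\cdot\omega W^2\le2$ to their expected cost. Outside this event, suppose that cell $a$ receives $n_a$ elements of $S_i\triangle S_{i+1}$. It contains at most $K$ of the edges in question, and each gets length at most $\min\{n_a,K\}$. Their total cost is thus at most $\sum_aK^2n_a=2K^2k_i$. Summing over $i$ and applying Lemma 4 completes the proof. □

Lemmas 6 and 7, with monotonicity in $W$, give all upper bounds in Theorems 1–3.

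## 4. Graphs That Resist Folding

All lower bounds use one family of graphs. Its parameters are integers $r,s,D\ge1$ and $f\ge0$, and a *schedule* $A_1,\dots,A_T$ of $q$-element subsets of $[r]$, where $q\ge1$. The graph $H$ has $2T$ levels. Levels $2t-1$ and $2t$ form *round* $t$.

**Posts.** A *post* is a path with one node on every level. For each $a\in[r]$ there is a *group* of posts $(a,0),\dots,(a,s)$. There are $f$ further posts that belong to no group.

**Chains.** Group $a$ is *active* in round $t$ if $a\in A_t$. In that case we add a *chain*, a path with $L=2Ds$ edges that alternates between the two levels of the round. For $0\le i\le s$, its node after $2Di$ edges is the node of post $(a,i)$ on level $2t-1$. All its other nodes are new.

The maximum degree is at most four. Each even level has $r(s+1)+f+qDs$ nodes, and the odd levels have fewer.

Give each group its own range of $L+1$ consecutive columns. Draw post $(a,i)$ vertically at offset $2Di$, and draw each chain from left to right with edges of length one. Put the remaining posts on separate columns. This drawing has no crossings. Since some node has two neighbors on a common level, we get
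$$0<v_\infty(H)\le TqL. \tag{4}$$
To prove $\rho(\omega,W)\ge\lambda$, it therefore suffices to exclude a drawing $X$ of width $W$ with $\mathfrak d(X)\le\lambda TqL$.

We will often use that a path with $k$ edges and non-verticality $\gamma$ has horizontal extent at most $\sqrt{k\gamma}$. Let $X_j(P)$ be the column of post $P$ on level $j$, and let $e(P)=\max_j|X_j(P)-X_1(P)|$ be its *drift*. Let $\gamma_a$ be the least non-verticality of a chain of group $a$. If each group is active in at least $\nu$ rounds, then
$$\sum_Pe(P)^2\le2T\,\mathfrak d(X),\qquad\sum_a\gamma_a\le\mathfrak d(X)/\nu. \tag{5}$$

### 4.1 Nearly Full Levels

In this subsection and the next two, $h\le\omega$ and $D=1$. We put $s=\lfloor(\omega-r)/(r+q)\rfloor$ and choose $f$ so that every even level has exactly $\omega$ nodes. The sum of the columns on an even level is then almost prescribed, which forces the schedule to be balanced.

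Let $M$ be the $(T-1)\times r$ matrix whose $t$-th row is $\mathbf 1_{A_{t+1}}-\mathbf 1_{A_t}$. For $y\in\mathbb R^r$, let $\bar y$ be the constant vector with the same mean as $y$. Put $\kappa=10^{-3}$.

**Lemma 8.** *Let $\omega$ be sufficiently large. Assume that $2q\le r\le T$, that $qrT^2\le\omega^2$, and that each group is active in at least $Tq/(6r)$ rounds. If $\rho(\omega,W)<(r/100)^2$, then there are $y\in(\frac1s\mathbb Z\cap[1,W])^r$ and $\alpha\in\mathbb R^{T-1}$ with*
$$\|y-\bar y\|^2\ge\kappa rW^2,\qquad\|\alpha\|_\infty\le2hr,\qquad\|My-\alpha\|\le\|M\|\,Tr\sqrt q. \tag{6}$$

*Proof.* The assumptions give $r\le\omega^{2/3}$, and hence $\omega/2\le rs\le\omega$. Let $\lambda=(r/100)^2$. By (4), there is a drawing $X$ of width $W$ with $\mathfrak d:=\mathfrak d(X)\le2\lambda Tqs$. Define
$$y^j_a=\frac1s\sum_{i=1}^sX_j(a,i),\qquad y=y^1 .$$

First we show that the groups are spread out. The $rs$ numbers $X_1(a,i)$ with $i\ge1$ are distinct integers. Their squared deviations from their mean therefore sum to at least $((rs)^3-rs)/12\ge\omega^3/100$. This sum equals
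$$s\,\|y-\bar y\|^2+\sum_{a}\sum_{i=1}^s\big(X_1(a,i)-y_a\big)^2 .$$
Let $z_a$ be the column of the first node of a cheapest chain of group $a$. Then $|X_1(a,i)-z_a|\le e(a,i)+\sqrt{2s\gamma_a}$. Replacing $y_a$ by $z_a$ can only increase the double sum. By (5), that sum is at most
$$2\sum_Pe(P)^2+4s^2\sum_a\gamma_a\le8\lambda T^2qs+48\lambda rs^3\le0.0056\,\omega^3 .$$
Thus $\|y-\bar y\|^2\ge0.004\,\omega^3/s\ge0.004\,r\omega^2\ge\kappa rW^2$.

Next, let $\Sigma_t$ be the sum of the columns of all nodes on level $2t$, and put $\alpha_t=(\Sigma_{t+1}-\Sigma_t)/s$. The sum of $\omega$ distinct elements of $[\omega+h]$ lies in a fixed interval of length $h\omega$. Hence $|\alpha_t|\le h\omega/s\le2hr$.

Let $w_t=(My^{2t-1})_t$. We express $s(\alpha_t-w_t)$ as a sum of signed edge lengths, as follows.

- Each post contributes its two edges between levels $2t$ and $2t+2$.
- The $i$-th new node of the chain of $a\in A_t$ is compared with post $(a,i)$ on level $2t-1$, along one edge.
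- The $i$-th new node of the chain of $a\in A_{t+1}$ is compared with post $(a,i)$ on level $2t-1$, along three edges.

This gives at most $4\omega$ terms for each $t$. Over all $t$, each edge is used at most twice. By the Cauchy–Schwarz inequality,
$$\|\alpha-w\|\le\sqrt{8\omega\mathfrak d}\,/s\le\sqrt{32\lambda Tqr}\le6T\sqrt{\lambda q}.$$

Finally, $(w-My)_t=\sum_{j<2t-1}(M(y^{j+1}-y^j))_t$. So $w-My$ is a sum of the vectors $M(y^{j+1}-y^j)$, each with some coordinates set to zero. Since $\sum_j\|y^{j+1}-y^j\|^2\le\mathfrak d/s$, we obtain
$$\|w-My\|\le\|M\|\sum_j\|y^{j+1}-y^j\|\le\|M\|\sqrt{2T\mathfrak d/s}\le2\|M\|\,T\sqrt{\lambda q}.$$
Every group is active at some time and $q<r$, so $M$ is a nonzero integer matrix and $\|M\|\ge1$. Adding the last two estimates gives $\|My-\alpha\|\le8\|M\|T\sqrt{\lambda q}\le\|M\|Tr\sqrt q$. □

### 4.2 An Explicit Schedule

We use the expanders of Margulis, in the form analyzed by Gabber and Galil [4]; see [5, Theorem 8.2]. For every $n$ there is an $8$-regular multigraph on $\mathbb Z_n^2$, given by four permutations and their inverses, whose nontrivial adjacency eigenvalues are at most $5\sqrt2$. We view it as a connected digraph with all in- and out-degrees equal to $8$. It has a closed Euler tour with $8n^2$ arcs. Since $2(8-5\sqrt2)>1$,
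$$\sum_{\text{arcs }uu'}(z_u-z_{u'})^2\ge\|z\|^2\qquad\text{whenever }\sum_uz_u=0. \tag{7}$$

**Lemma 9.** *Let $q$ be a power of two and $r=2qn^2$. There is a schedule with $r\le T\le6r$ in which each group is active in at least $q$ rounds, such that $\|M\|\le7\sqrt q$ and*
$$\|My\|\ge\tfrac16\sqrt q\,\|y-\bar y\|\qquad\text{for all }y\in\mathbb R^r .$$

*Proof.* Identify the groups with the pairs $(u,b)\in\mathbb Z_n^2\times[2q]$. Let $\chi_0,\dots,\chi_{2q-1}$ be the rows of a Hadamard matrix of order $2q$, where $\chi_0$ is the all-ones row. Put $\hat y(u,j)=\sum_b\chi_j(b)\,y_{(u,b)}$, so that $\sum_{u,j}\hat y(u,j)^2=2q\|y\|^2$. For $j\ge1$, the set
$$A(u,j,\pm)=\{(u,b):\chi_j(b)=\pm1\}$$
has $q$ elements, and the sum of $y$ over it is $(\hat y(u,0)\pm\hat y(u,j))/2$.

The schedule has two phases. The first treats the vertices $u$ one after another and lists $A(u,j,+),A(u,j,-)$ for $j=1,\dots,2q-1$. The second lists $A(u,1,+)$ for the $8n^2+1$ successive vertices $u$ of the Euler tour. Thus $T=2r+6n^2+1\le6r$, and each group is active at least $2q-1\ge q$ times.

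Each entry of $My$ is half a signed sum of four coefficients $\hat y(u,j)$. A coefficient with $j\ge1$ belongs to at most $11$ rounds, so it occurs at most $22$ times. The coefficients with $j=0$ cancel unless $u$ changes, so each survives at most $20$ times. Hence $\|My\|^2\le44q\|y\|^2$.

For the lower bound, note that $M\bar y=0$, so we may assume $\bar y=0$. The steps from $A(u,j,+)$ to $A(u,j,-)$ give
$$\sum_u\sum_{j\ge1}\hat y(u,j)^2\le\|My\|^2 .$$
If step $t$ of the second phase follows the arc $uu'$, then
$$\hat y(u',0)-\hat y(u,0)=2(My)_t-\hat y(u',1)+\hat y(u,1).$$
Squaring, summing over the arcs and using (7), we get $\sum_u\hat y(u,0)^2\le(12+48)\|My\|^2$. Altogether, $2q\|y\|^2\le61\|My\|^2$. □

**Lemma 10.** *For $0\le h\le\omega$ we have $\rho(\omega,W)=\Omega(r_0^2)$, where*
$$r_0=\min\big\{\omega^{2/3},\ (\omega^2/h)^{2/5},\ (\omega/h)^2\big\}$$
*and the last two terms are omitted if $h=0$.*

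*Proof.* Let $q_0=\max\{1,(hr_0/\omega)^2\}$. The definition of $r_0$ gives $q_0\le r_0$ and $q_0r_0^3\le\omega^2$.

Fix a sufficiently small absolute constant $\eta>0$. If $r_0<2/\eta$, the claim follows from $\rho\ge1$. Otherwise $\omega$ is large. Let $q$ be the largest power of two not exceeding $\max\{1,\eta q_0/2\}$, and let $n\ge1$ be maximal with $r:=2qn^2\le\eta r_0$. Then $r\ge\eta r_0/4$ and $\eta q_0/4\le q\le q_0$. Consequently,
$$qr^3\le\eta^3\omega^2,\qquad hr\le\eta\sqrt{q_0}\,\omega\le2\sqrt{\eta q}\,\omega .$$

The schedule of Lemma 9 satisfies the assumptions of Lemma 8. If $\rho(\omega,W)<(r/100)^2$, then (6) implies
$$\frac{\sqrt\kappa}{6}\sqrt{qr}\,\omega\le\|My\|\le2hr\sqrt T+42qr^2\le\big(10\eta^{1/2}+42\eta^{3/2}\big)\sqrt{qr}\,\omega .$$
This is false for small $\eta$. □

Lemma 10 completes the proofs of Theorems 1 and 3. The graphs used for Theorem 1 have only $O(\omega^{2/3})$ levels.

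### 4.3 A Random Schedule

To gain the factor $\ln^2\omega$, we use a longer schedule, in which some rounds are unusually unbalanced. The splitting into batches in the next proof is a standard way to bound Rademacher tails from below; cf. [9].

**Lemma 11.** *Let $\ell\ge1$ be an integer and $r\ge4\ell/\kappa$ an even integer. Let $\sigma$ be uniformly distributed over the vectors in $\{-1,1\}^r$ with sum zero.*

*(a) If $y\in[0,W]^r$ and $\|y-\bar y\|^2\ge\kappa rW^2$, then $\langle\sigma,y\rangle\ge W\sqrt{\kappa r\ell/8}$ with probability at least $\beta:=\kappa\,24^{-\ell}/2$.*

*(b) If $\|y\|=1$, then $\mathbb E\exp(\langle\sigma,y\rangle^2/8)\le\sqrt2$.*

*Proof.* Generate $\sigma$ by choosing a uniform perfect matching of $[r]$, and then giving each pair opposite signs, independently at random. The *weight* of a pair $\{a,b\}$ is $(y_a-y_b)^2$.

(a) Scale to $W=1$. The total weight is at most $r/2$, and its mean is $\frac r{r-1}\|y-\bar y\|^2\ge\kappa r$. So it is at least $\kappa r/2$ with probability at least $\kappa$. Fix such a matching and put $\vartheta=\kappa r/(4\ell)\ge1$. All weights are at most $1$, so we can greedily form $\ell$ disjoint batches of pairs, each of weight between $\vartheta$ and $2\vartheta$.

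The contribution $Z$ of a batch to $\langle\sigma,y\rangle$ is symmetric, with $\mathbb EZ^2\ge\vartheta$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr[Z\ge\sqrt{\vartheta/2}]\ge1/24$. The remaining pairs contribute a non-negative amount with probability at least $1/2$. These $\ell+1$ events are independent, and $\ell\sqrt{\vartheta/2}=\sqrt{\kappa r\ell/8}$.

(b) Given the matching, $Z=\langle\sigma,y\rangle$ is a Rademacher sum of variance at most $2$. With an independent standard Gaussian $\zeta$, we get $\mathbb Ee^{Z^2/8}=\mathbb Ee^{\zeta Z/2}\le\mathbb Ee^{\zeta^2/4}=\sqrt2$. □

**Lemma 12.** *There is an absolute constant $\varepsilon_0\in(0,1)$ such that, for fixed $\delta>0$ and $\omega^{3/4+\delta}\le h\le\varepsilon_0\omega$, we have $\rho(\omega,W)=\Omega_\delta((\omega/h)^4\ln^2\omega)$.*

*Proof.* Since $\rho\ge1$, we may assume that $\omega$ is large in terms of $\delta$. Let $\ell=\lfloor\frac\delta2\ln\omega\rfloor$, and let $r$ be the largest even integer with $r\le\kappa\ell\omega^2/(128h^2)$. For small $\varepsilon_0$ we have $r\ge4\ell/\kappa$ and $r=\Theta(\ell\omega^2/h^2)$. Put
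$$q=r/2,\qquad N=\lceil32\,r\ln\omega/\beta\rceil,\qquad T=2N .$$
We have $1/\beta=O(\omega^{2\delta})$ and $r=O(\omega^{1/2-2\delta}\ln\omega)$. Therefore
$$r^2T^2/\beta=O(\omega^{2-2\delta}\ln^6\omega)=o(\omega^2). \tag{8}$$

Draw $\sigma_1,\dots,\sigma_N$ independently as in Lemma 11. We claim that the following two properties hold together with positive probability.

1. Every $y\in(\frac1s\mathbb Z\cap[1,W])^r$ with $\|y-\bar y\|^2\ge\kappa rW^2$ satisfies $\langle\sigma_k,y\rangle\ge\Lambda:=W\sqrt{\kappa r\ell/8}$ for at least $\beta N/2$ indices $k$.
2. Every $y\in\mathbb R^r$ satisfies $\sum_k\langle\sigma_k,y\rangle^2\le32N\|y\|^2$.

In the first property there are at most $(sW)^r\le\omega^{2r}$ vectors. By Lemma 11(a) and the Chernoff bound, each fails with probability at most $e^{-\beta N/8}\le\omega^{-4r}$. For the second, it suffices to have $\sum_k\langle\sigma_k,y\rangle^2\le8N$ on a $\frac12$-net of the unit sphere, which can be chosen with at most $5^r$ points. By Lemma 11(b) and $N\ge4r$, this fails with probability at most $5^r(\sqrt2/e)^N<1/2$. This proves the claim.

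Fix such vectors. Let $A_{2k-1}$ be the set on which $\sigma_k$ is positive, and let $A_{2k}$ be its complement. Each group is active in exactly $T/2$ rounds. The rows of $M$ are the vectors $-\sigma_k$ and $(\sigma_k+\sigma_{k+1})/2$, so $\|M\|^2\le32T$. By (8), the assumptions of Lemma 8 hold.

Suppose that $\rho(\omega,W)<(r/100)^2$, and take $y$ and $\alpha$ as in (6). The choice of $r$ gives $\Lambda\ge4hr\ge2\|\alpha\|_\infty$. So at least $\beta N/2$ entries of $My-\alpha$ have absolute value at least $\Lambda/2$. Hence
$$\Omega(\beta Tr\omega^2)\le\|My-\alpha\|^2\le16\,T^3r^3 ,$$
which contradicts (8). □

### 4.4 Many Additional Columns

If a constant fraction of the strip is empty, we instead overload a single window.

**Lemma 13.** *For all $W\ge\omega$ we have $\rho(\omega,W)=\Omega(1+(\ln\omega/\ln(2c))^2)$.*

*Proof.* Let $q=\lfloor\ln\omega/(10\ln(120c))\rfloor$. Since $\rho\ge1$, it suffices to prove $\rho(\omega,W)\ge\lambda:=q^2/800$ for $q\ge1$ and large $\omega$. All estimates below are uniform in $c$.

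Let $r=\lceil42c\rceil\,q$, and let the schedule list all $q$-element subsets of $[r]$. Then
$$r\le T=\binom rq\le(120c)^q\le\omega^{1/10}.$$
Put $s=\lceil\sqrt\omega\rceil$, $D=\lfloor\omega/(2qs)\rfloor$ and $f=0$. We have $\omega/4\le qDs\le\omega/2$ and $r(s+1)\le\omega/2$. So no level has more than $\omega$ nodes, and $L\le\omega/q$.

Suppose that $X$ has width $W$ and $\mathfrak d(X)\le\lambda TqL=O(\omega^{1.1}\ln^2\omega)$. By (5), every drift is $O(\omega^{0.6}\ln\omega)$. Every chain node is within horizontal distance $\sqrt{2D\,\mathfrak d(X)}=O(\omega^{0.8}\ln\omega)$ of a node of a post of its group. Both quantities are $o(\omega)$.

Each group is active in $Tq/r$ rounds, so (5) also gives $\sum_a\gamma_a\le\lambda rL$. Call group $a$ *short* if $\gamma_a\le2\lambda L$. At least $r/2\ge21cq$ groups are short. The cheapest chain of a short group has extent at most $L\sqrt{2\lambda}\le\omega/20$. By the two estimates above, *every* chain of a short group $a$ then lies within distance $\omega/20+o(\omega)$ of $X_1(a,0)$.

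Cover $[1,W]$ by $\lceil20c\rceil\le21c$ intervals of length $\omega/20$. One of them contains $X_1(a,0)$ for $q$ short groups $a$. These groups are active together in some round. On the even level of that round, their chains have $qDs\ge\omega/4$ nodes, all in an interval of length $3\omega/20+o(\omega)$. This is impossible. □

For $c\ge1+\varepsilon_0$ we have $I(c)=\Theta(\ln(2c))$, and for $c\le1+\varepsilon_0$ we have $I(c)=\Theta((h/\omega)^2)$. Lemmas 12 and 13 therefore complete the proof of Theorem 2.

## 5. Consequences for Exact Approaches

The models of [1] handle width $W$ if every level is filled with PDs up to $W$ nodes. The matrix variable of the semidefinite relaxation then has order $1+p\binom W2$.

For proper level graphs and fixed $\varepsilon>0$, passing from $\omega$ to $(1+\varepsilon)\omega$ columns multiplies this order by about $(1+\varepsilon)^2$. In return, the worst-case ratio between the optimum of the model and $v_\infty$ falls from $\Theta(\omega^{4/3})$ to $\Theta(\log^2\omega)$. A constant ratio requires $\omega^{1+\Omega(1)}$ columns, and so a polynomially larger matrix.

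The upper bounds also transfer certificates. If $b$ is any lower bound on $v_W(G)$, for instance the value of a relaxation, then $v_\infty(G)\ge b/\rho(\omega,W)$. A computation of width $O(\omega)$ thus gives lower bounds for drawings of every width, with a loss of $O(\log^2\omega)$ that does not depend on the number of levels.

## 6. Conclusion

For proper level graphs, we determined the worst-case loss of the wide alignment scheme up to a constant factor. We did the same for every width with at most $\omega^{1/3}$ or at least $\omega^{3/4+\delta}$ additional columns. These are worst-case statements, and we make no claim about the loss on practical instances.

The range in between remains open. The gap is largest near $h=\omega^{2/3}$, where Theorem 3 places the price of width between $\Omega(\omega^{16/15})$ and $O(\omega^{4/3})$. Our folding uses one random map for all levels, and it is possible that a folding adapted to the upcoming levels does better there.

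Finally, folding reorders the levels and may create crossings. It would be interesting to know the price of width for the combined objective of [1], which charges for both crossings and non-verticality.

## References

[1] M. Chimani and P. Hungerländer. Exact approaches to multi-level vertical orderings. Technical Report TR-FSUJ-CS-AE-11-02, FSU Jena, 2011. Journal version in *INFORMS Journal on Computing*, doi:10.1287/ijoc.1120.0525.

[2] M. Chimani and P. Hungerländer. Multi-level verticality optimization: Concept, strategies, and drawing scheme. *Journal of Graph Algorithms and Applications*, 17(3):329–362, 2013.

[3] A. Dobler, T. Hegemann, M. Nöllenburg, and A. Wolff. Optimizing wiggle in storylines. arXiv:2508.19802, 2025.

[4] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences*, 22(3):407–420, 1981.

[5] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4):439–561, 2006.

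[6] P. Indyk, R. Motwani, P. Raghavan, and S. Vempala. Locality-preserving hashing in multidimensional spaces. In *Proceedings of the Symposium on Theory of Computing [STOC'97]*, pages 618–625. ACM, 1997.

[7] M. Jünger, P. Mutzel, and C. Spisla. A flow formulation for horizontal coordinate assignment with prescribed width. arXiv:1806.06617, 2018.

[8] N. Linial and O. Sasson. Non-expansive hashing. *Combinatorica*, 18(1):121–132, 1998.

[9] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109(2):517–522, 1990.

[10] J. Spencer. Six standard deviations suffice. *Transactions of the American Mathematical Society*, 289(2):679–706, 1985.

[11] K. Sugiyama, S. Tagawa, and M. Toda. Methods for visual understanding of hierarchical system structures. *IEEE Transactions on Systems, Man, and Cybernetics*, 11(2):109–125, 1981.
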